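# Nearest-Neighbor Resampling for Off-Policy Evaluation without the Curse of Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy can be evaluated offline by stitching logged transitions into synthetic trajectories, with each step copied from one of $k$ nearest neighbors. Existing analyses of such methods give consistency for growing $k$, or error bounds that can be exponential in the horizon. We determine the statistical accuracy of this method when neighbors are matched within stages. It is consistent for every $k=o(n)$, including $k=1$, under absolute continuity alone. For Hölder transitions and logarithmic $k$, it turns $n$ logged episodes into the equivalent of order $n/C$ on-policy rollouts, up to an explicit matching error. Here $C$ measures coverage, and the horizon does not enter the constant. On regular problems, including deterministic policies with continuous actions, the method is minimax optimal in both sample size and horizon up to a logarithm. Two neighbors suffice for the optimal horizon dependence, but one does not.

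## 1 Introduction

Off-policy evaluation (OPE) asks for the value of a target policy from episodes generated by another policy. With continuous states, a particularly simple approach treats the data as a simulator. Choose the target action, find a similar logged state-action pair, copy its reward and next state, and repeat. This requires no optimization, density estimation or knowledge of the behavior policy. It also produces whole trajectories, so it can estimate quantities such as the probability of violating a constraint.

The accuracy of this approach has remained unclear. With few neighbors, the implied model is noisy everywhere and does not converge. Synthetic trajectories can also merge, and a few logged transitions may come to carry most of the weight. To our knowledge, neither the optimal rate nor the dependence on the horizon has been established.

We prove the following.

- **Universal consistency.** The estimator is consistent whenever $k/n\to0$ and the target marginals are absolutely continuous with respect to the behavior marginals (Theorem 4.1). The model may be merely measurable. If transitions from different stages are pooled, consistency can fail for every fixed $k$ (Proposition 3.1).
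- **A horizon-free effective sample size.** For logarithmic $k$, the stochastic error for any bounded trajectory functional is of order $\sigma\sqrt{C/n}$, where $\sigma^2$ is its on-policy variance (Theorem 5.2). The same episodes are used at all stages, and their marginal distributions are arbitrary.
- **Two neighbors versus one.** On regular problems, $k=2$ retains this guarantee up to a logarithm (Theorem 5.4). With $k=1$, the error can be larger by a factor of $\sqrt H$ (Proposition 5.5).
- **Minimax optimality.** We give upper and lower bounds that agree up to a logarithm, jointly in $n$ and $H$ (Theorem 6.2).

**Related Work.** Nearest-neighbor resampling of time series goes back at least to Lall and Sharma (1996). Fonteneau et al. (2010, 2013) stitched transitions without replacement for policy evaluation. They bounded bias and variance through neighbor distances, with Lipschitz factors that can grow geometrically in the horizon. The closest work is Giegrich et al. (2023), who proposed $k$-nearest-neighbor resampling for OPE. They proved consistency for growing $k$ by extending the theorem of Stone (1977) to episodic data.

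For one stage, the method is a matching estimator. Its consistency and variance are studied by Abadie and Imbens (2006), Sharpnack (2023), Lin et al. (2023) and Portier et al. (2024). The accumulation of weights over stages does not arise there. Local averaging in dynamic programming (Ormoneit and Sen, 2002; Shah and Xie, 2018) is analyzed through accurate local estimates, which few neighbors cannot provide.

Optimal horizon dependence is known for tabular OPE (Yin and Wang, 2020). Fitted Q-evaluation has been analyzed with linear features (Duan and Wang, 2020; Hao et al., 2021) and with sieves (Wang et al., 2024). Kallus and Uehara (2020) treat deterministic policies using estimated value functions and density ratios.

## 2 Preliminary

Consider a Markov decision process with horizon $H$. Each state-action pair is encoded, injectively and measurably, as a point $z\in\mathbb R^d$. At stage $h$, the *outcome* $(r_h,s_{h+1})$ has law $P_h(\cdot\mid z_h)$, with $r_h\in[0,1]$. We can sample from the initial state distribution.

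We use the maximum norm. Open and closed balls are written $B(z,t)$ and $\bar B(z,t)$. The word "ball" covers both, including single points. For a measure $q$, we write $qf=\int f\,dq$.

**Off-policy evaluation.** The data $\mathcal D$ consist of $n$ i.i.d. episodes $(z_h^i,r_h^i,s_{h+1}^i)_{h\le H}$. The behavior policy is unknown and may depend on the observed history. The target policy $\pi$ is Markov. Let $\mu_h$ and $\nu_h$ be the laws of $z_h$ under the behavior and target policies, respectively.

For a measurable trajectory functional $F$ with values in $[0,M]$, put
$$v=\mathbb E^\pi F,\qquad \sigma^2=\operatorname{Var}^\pi F.$$
The main example is the *return* $F=\sum_h r_h$, for which $M=H$ and $\sigma\le H/2$.

## 3 Nearest-Neighbor Resampling

Given a *query* $z$, rank $z_h^1,\dots,z_h^n$ by distance from $z$, breaking ties uniformly at random. Select one of the first $k$ uniformly. Let $w_{h,i}(z)\le1/k$ be the probability of selecting index $i$.

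A *synthetic trajectory* starts from the initial distribution and repeats three steps for $h=1,\dots,H$:

1. Draw an action from $\pi$, which gives a query $\hat z_h$.
2. Draw an index $I_h$ with probabilities $w_{h,i}(\hat z_h)$.
3. Copy the outcome $(r_h^{I_h},s_{h+1}^{I_h})$.

The estimator is
$$\hat v=\mathbb E[F(\text{synthetic trajectory})\mid\mathcal D].$$
Approximating it by $J$ simulations adds at most $M/(2\sqrt J)$ to the expected error. For the return, $\hat v$ equals fitted Q-evaluation with $k$-nearest-neighbor regression.

### 3.1 Matching within stages vs. pooling all transitions

When $P_h$ does not depend on $h$, one could instead search all $nH$ transitions. The outcome of a transition then affects which other points compete with it for selection.

**Proposition 3.1 (Pooling is inconsistent).** There is a time-homogeneous problem with $H=2$ and $\nu_h\ll\mu_h$ for which the pooled estimator of the expected return is inconsistent for every fixed $k$.

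All remaining results concern matching within stages. Proofs are in Appendix A.

## 4 Universal Consistency

**Theorem 4.1 (Universal consistency).** Let $F$ be the return, and suppose $\nu_h\ll\mu_h$ for every $h$. If $k/n\to0$, then $\mathbb E|\hat v-v|\to0$.

The density ratios need not be bounded or square integrable. Without smoothness, absolute continuity is also necessary, because rewards on a $\mu_h$-null set can be changed without changing the law of the data.

## 5 Finite-Sample Accuracy

Rates require nearby pairs to have similar outcomes.

**Condition 5.1 (Hölder transitions).** There are $L\ge0$ and $\beta\in(0,1]$ such that, for all $h$ and all state-action pairs $z,z'$,
$$\mathrm{TV}\big(P_h(\cdot\mid z),P_h(\cdot\mid z')\big)\le L\|z-z'\|^\beta.$$

**Remark (Deterministic rewards).** Suppose the reward is a Hölder function of $z$ and the next-state kernel satisfies the condition. Our bounds for the return then hold with $\sigma$ replaced by $H/2$ and with $L$ the sum of the two Hölder constants. To see this, replace each logged reward by a Bernoulli variable with that mean. The original estimator is a conditional expectation of the new one, so Jensen's inequality applies. This covers Lipschitz dynamics with nondegenerate additive Gaussian noise, including expansive dynamics.

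### 5.1 Effective sample size

Define a coverage coefficient and a matching radius by
$$C=\max_h\sup_{B\text{ ball}}\frac{\nu_h(B)}{\mu_h(B)+k/n},\qquad
\rho_h(z)=\inf\{t\ge0:\mu_h(\bar B(z,t))\ge3k/n\}.$$
The coefficient $C$ is at most the usual bound on $d\nu_h/d\mu_h$, and it is finite even for singular targets. Let
$$\Gamma=3^d+1,\qquad \Lambda=\log\big(2nH(8dn)^{2d}\big).$$

**Theorem 5.2 (Horizon-free effective sample size).** Suppose Condition 5.1 holds and $2\Gamma\Lambda\le k<n/3$. For every $F$,
$$\mathbb E|\hat v-v|\le\sigma\sqrt{\frac{24\Gamma C}{n}}+M\Big(2L\sum_{h=1}^H\nu_h(\rho_h^\beta)+\frac1n\Big).$$

The first term is the standard error of $n/(24\Gamma C)$ independent on-policy rollouts. The second shows that matching errors add over stages.

The proof introduces an unbiased *twin* of the synthetic trajectory. If no logged transition carries more than probability $U$, the twin concentrates like $1/U$ independent rollouts. That concentration then keeps the probabilities at the next stage below the same $U$.

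**Corollary 5.3 (Bounded density ratios).** Suppose also that all pairs lie in $[0,1]^d$, that $\nu_h\le C_0\mu_h$, and that $\beta<d$. For the return and $k=\lceil2\Gamma\Lambda\rceil$,
$$\mathbb E|\hat v-v|\le c_{d,\beta}\left\{H\sqrt{\frac{C_0}{n}}+H^2L\Big(\frac{C_0\log(nH)}{n}\Big)^{\beta/d}\right\}.$$

### 5.2 Two neighbors vs. one

**Theorem 5.4 (Two neighbors suffice).** Suppose Condition 5.1 holds and $k\ge2$. Let $r>0$ satisfy
$$\mu_h(B(z,r/4))\ge\frac{4(k+\log(nH))}{n}\quad\text{for all }h\text{ and all }z\in\operatorname{supp}\nu_h.$$
Put $u=\max_h\sup_z\nu_h(\bar B(z,3dr))$. For every $F$,
$$\mathbb E|\hat v-v|\le\sigma\sqrt{6u/k}+M\big(2HLr^\beta+1/n\big).$$

For densities bounded above and below on a cube, and $k=2$, the first term is of order $\sigma\sqrt{\log(nH)/n}$. A second neighbor allows merged trajectories to separate. With one neighbor they can stay merged forever.

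**Proposition 5.5 (One neighbor does not suffice).** For $n\ge4$ and $H\ge2$, there is a problem with $d=L=\beta=1$ on which the estimator of the expected return with $k=1$ satisfies
$$\mathbb E|\hat v-v|\ge cH\min\{1,\sqrt{H/n}\},$$
where $c>0$ is absolute. On the same problem, $k=2$ has error $O\big(H\sqrt{\log(nH)/n}+H^2\log(nH)/n\big)$.

## 6 Minimax Optimality

**Condition 6.1 (Regular marginals).** There are integers $1\le p\le m$ and constants $c_\mu,c_\nu>0$ such that, for every $h$:

- $\mu_h(B(z,t))\ge c_\mu t^m$ for $z\in\operatorname{supp}\nu_h$ and $n^{-1/m}\le t\le1$.
- $\nu_h(\bar B(z,t))\le c_\nu t^p$ for all $z$ and $t>0$.

With finitely many actions, $p=m$ is typically the state dimension. For a deterministic policy with continuous actions, $m-p$ is typically the action dimension. Define
$$R=H\min\Big\{1,\ \min_{n^{-1/m}\le t\le1}\big[(nt^{m-p})^{-1/2}+HLt^\beta\big]\Big\}.$$

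**Theorem 6.2 (Minimax rate).** Let $F$ be the return, $L\ge1$, and $n,H\ge2$.

(a) Under Conditions 5.1 and 6.1, let $t$ attain the inner minimum and take $k=\min\{n,\lceil2nt^m\rceil\}$. Then
$$\mathbb E|\hat v-v|\le cR\log(nH),$$
where $c$ depends only on $d,m,c_\mu,c_\nu$. If $p=m$ or $p\ge2\beta$, the same bound holds with $k=2$.

(b) Take $d=m+2$, $c_\mu=1/27$ and $c_\nu=2^p$. Every estimator has expected absolute error at least $c'R$ on some problem satisfying both conditions, where $c'>0$ is absolute.

**Remark.** For fixed $H$ and $L$, the rate is $n^{-\beta/\max\{m,\,2\beta+m-p\}}$. This is strictly faster than the regression rate $n^{-\beta/(2\beta+m)}$ obtained by bounding the regression error at each stage. When the matching term dominates at $t=n^{-1/m}$, our lower bound uses coverage gaps narrower than $n^{-1/m}$. Condition 6.1 permits such gaps. We do not claim that part of the lower bound for densities bounded away from zero.

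## 7 Conclusion

Nearest-neighbor resampling within stages is universally consistent and, on regular problems, minimax optimal up to a logarithm. Its effective sample size need not deteriorate with the horizon, although a single neighbor can make it do so. Our constants are exponential in the dimension, and our rates require continuity in total variation. Removing the logarithm and treating weaker forms of continuity remain open.

## References

- Abadie, A. and Imbens, G. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica*.
- Abadie, A. and Imbens, G. (2012). A martingale representation for matching estimators. *JASA*.
- Angel, O. and Spinka, Y. (2019). Pairwise optimal coupling of multiple random variables. arXiv preprint.
- Duan, Y. and Wang, M. (2020). Minimax-optimal off-policy evaluation with linear function approximation. *ICML*.
- Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*.
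- Fonteneau, R., Murphy, S., Wehenkel, L. and Ernst, D. (2010). Model-free Monte Carlo-like policy evaluation. *AISTATS*.
- Fonteneau, R., Murphy, S., Wehenkel, L. and Ernst, D. (2013). Batch mode reinforcement learning based on the synthesis of artificial trajectories. *Annals of Operations Research*.
- Giegrich, M., Oomen, R. and Reisinger, C. (2023). K-nearest-neighbor resampling for off-policy evaluation in stochastic control. arXiv:2306.04836.
- Hao, B., Ji, X., Duan, Y., Lu, H., Szepesvári, C. and Wang, M. (2021). Bootstrapping fitted Q-evaluation for off-policy inference. *ICML*.
- Kallus, N. and Uehara, M. (2020). Doubly robust off-policy value and gradient estimation for deterministic policies. *NeurIPS*.
- Kleinberg, J. and Tardos, É. (2002). Approximation algorithms for classification problems with pairwise relationships. *JACM*.
- Lall, U. and Sharma, A. (1996). A nearest neighbor bootstrap for resampling hydrologic time series. *Water Resources Research*.
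- Lin, Z., Ding, P. and Han, F. (2023). Estimation based on nearest neighbor matching. *Econometrica*.
- Oberst, M. and Sontag, D. (2019). Counterfactual off-policy evaluation with Gumbel-max structural causal models. *ICML*.
- Ormoneit, D. and Sen, Ś. (2002). Kernel-based reinforcement learning. *Machine Learning*.
- Portier, F., Truquet, L. and Yamane, I. (2024). Nearest neighbor sampling for covariate shift adaptation. *JMLR*.
- Shah, D. and Xie, Q. (2018). Q-learning with nearest neighbors. *NeurIPS*.
- Sharpnack, J. (2023). On $L_2$-consistency of nearest neighbor matching. *IEEE Transactions on Information Theory*.
- Stone, C. (1977). Consistent nonparametric regression. *Annals of Statistics*.
- Wang, J., Qi, Z. and Wong, R. (2024). A fine-grained analysis of fitted Q-evaluation: beyond parametric models. *ICML*.
- Yin, M. and Wang, Y.-X. (2020). Asymptotically efficient off-policy evaluation for tabular reinforcement learning. *AISTATS*.

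## A Proofs of Main Theorems

### A.1 Proof of Theorem 4.1: Universal consistency

Let $Q_h,V_h$ be the target value functions. Put
$$W_h^i=\mathbb P(I_h=i\mid\mathcal D),\qquad \varepsilon_h^i=r_h^i+V_{h+1}(s_{h+1}^i)-Q_h(z_h^i).$$
Telescoping gives
$$\hat v-v=\sum_{h,i}W_h^i\varepsilon_h^i+\sum_h\mathbb E\big[Q_h(z_h^{I_h})-Q_h(\hat z_h)\mid\mathcal D\big].\tag{1}$$
Martingale decompositions of this kind are used for matching by Abadie and Imbens (2012), and for linear fitted Q-evaluation by Duan and Wang (2020) and Hao et al. (2021).

We prove three statements by induction on $h$, for every bounded Borel $f$:

- (i) $\mathbb Ef(\hat z_h)\to\nu_hf$.
- (ii) $\mathbb E|f(z_h^{I_h})-f(\hat z_h)|\to0$.
- (iii) The sequence $nW_h^1$ is uniformly integrable.

These imply the theorem. Condition on all logged histories through $z_h$. The weights $W_h^i$ are then fixed, and the $\varepsilon_h^i$ are independent, centered and bounded by $H$. By exchangeability and (iii),
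$$\mathbb E\Big(\sum_iW_h^i\varepsilon_h^i\Big)^2\le H^2\,\mathbb E[nW_h^1\cdot W_h^1]\to0.$$
The second sum in (1) vanishes in $L^1$ by (ii).

Statement (i) is exact for $h=1$. To pass to $h+1$, apply (i) and (ii) at stage $h$ to $z\mapsto\mathbb E^\pi[f(z_{h+1})\mid z_h=z]$. It remains to derive (ii) and (iii) at stage $h$ from (i) at stage $h$ and (iii) at stage $h-1$. We drop the subscript $h$ from $z_h^i$ and $w_{h,i}$.

**Step 1: truncation.** Attach to episode $i$ a query $y^i$, formed from $s_h^i$ and a fresh target action. For $h=1$, instead draw the $y^i$ independently from $\nu_1$ and set $W_0^i=1/n$. The augmented episodes are i.i.d., and $\hat z_h$ can be generated by selecting $y^i$ with probability $W_{h-1}^i$.

Take the Lebesgue decomposition of the law of $y^1$ with respect to $\mu_h$. It gives sets $G_A$ on which this law is at most $A\mu_h$, with $\mu_h(G_A)\to1$ as $A\to\infty$. Absolute continuity gives $\nu_h(G_A)\to1$. Let
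$$E_i=\{y^i\in G_A,\ nW_{h-1}^i\le A\}.$$
The induction hypotheses imply
$$\eta_A:=\limsup_n\mathbb E[nW_{h-1}^1\mathbf 1_{E_1^c}]\to0\quad\text{as }A\to\infty.$$

**Step 2: proof of (ii).** Put $\Delta=\sum_jw_j(y^1)|f(z^j)-f(y^1)|$. The quantity in (ii) equals $\mathbb E[nW_{h-1}^1\Delta]$. By Step 1, it suffices to show that $\mathbb E[\Delta\mathbf 1\{y^1\in G_A\}]\to0$ for fixed $A$.

On this event, $y^1\in\operatorname{supp}\mu_h$ almost surely. Since $k/n\to0$, its distance to the $k$th nearest of the other $n-1$ points tends to zero in probability. The term $j=1$ therefore vanishes: either $z^1=y^1$, or the probability that $w_1(y^1)>0$ tends to zero.

For the other terms, delete episode 1 from the search. This can only increase their weights, and it makes the searched points independent of $y^1$. For any bounded uniformly continuous $g$, Lemma B.2(a) and the triangle inequality bound their expected sum by
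$$A(2\Gamma+1)\,\mu_h|f-g|+o(1).$$
Such functions $g$ are dense in $L^1(\mu_h)$, which proves (ii).

**Step 3: proof of (iii).** The variable $nW_h^1$ is the conditional expectation, given $\mathcal D$, of $\sum_inW_{h-1}^iw_1(y^i)$. By exchangeability, the terms on $E_i^c$ have total mean at most $\eta_A+o(1)$. The remaining terms sum to at most $A(1+T)$, where
$$T=\sum_{i\ne1}\mathbf 1\{y^i\in G_A\}\,w_1(y^i).$$
Expand $T^2$. In each term, delete from the search the one or two episodes that supply the queries. Symmetry for the diagonal terms and Lemma B.2(b) for the others give
$$\mathbb ET^2\le A+9\Gamma^2A^2n^2/(n-2)^2.$$
Thus $nW_h^1$ is the sum of a sequence bounded in $L^2$ and a nonnegative sequence with mean at most $\eta_A+o(1)$. Letting $A\to\infty$ proves (iii). ∎

### A.2 An unbiased twin

Assume Condition 5.1. By Lemma B.3, we can realize the logged outcomes as $\Phi_h(z_h^i,\omega_h^i)$, with independent *seeds* $\omega_h^i$, so that
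$$\mathbb P\big(\Phi_h(z,\omega)\ne\Phi_h(z',\omega)\big)\le2L\|z-z'\|^\beta.\tag{2}$$
Let $\mathcal G_h$ be generated by the logged pairs through stage $h$ and the seeds before stage $h$. The stage-$h$ seeds are independent of $\mathcal G_h$.

Choose $\mathcal G_h$-measurable weight functions $0\le\bar w_{h,i}\le w_{h,i}$. The twin selects actions and indices by the same rules as the synthetic trajectory. After selecting $i$ at query $z$, it takes the seed $\omega_h^i$ with probability $\bar w_{h,i}(z)/w_{h,i}(z)$, and a fresh seed otherwise. It applies $\Phi_h$ to this seed and *its own query* $z$. Reusing noise in this way is familiar from counterfactual simulation (Oberst and Sontag, 2019). Here it serves only the analysis.

Let $q_h$ be the law of the twin's history through $z_h$, conditional on all data and logged seeds. This law is $\mathcal G_h$-measurable. Let $\Pi_h$ be the corresponding law under $\pi$, so that $q_1=\Pi_1$. Index $H+1$ denotes a complete trajectory, and we set $\tilde v=q_{H+1}F$. Functions of $z_h$ are also regarded as functions of the history.

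For bounded $f$, let $g(x,\omega)$ be the mean of $f$ when history $x$ is extended using seed $\omega$ and, if $h<H$, a target action. Put $\bar g(x)=\mathbb E_\omega g(x,\omega)$ and $\xi=g-\bar g$. Then
$$q_{h+1}f=q_h\bar g+\sum_iq_h\big(\bar w_{h,i}\,\xi(\cdot,\omega_h^i)\big).\tag{3}$$
Given $\mathcal G_h$, the summands are independent and centered. Induction therefore yields
$$\mathbb E\,q_hf=\Pi_hf.\tag{4}$$

**Lemma A.1 (Comparison).** Let $t_1,\dots,t_H$ be deterministic functions. Suppose that, outside an event of probability $\epsilon$, the twin takes no fresh seed and each stage-$h$ query $z$ selects a neighbor within distance $t_h(z)$. Then
$$\mathbb E|\hat v-\tilde v|\le M\Big(\epsilon+2L\sum_h\nu_h(t_h^\beta)\Big).$$

*Proof.* Give the two trajectories the same initial state, actions and indices until their outcomes first differ. The stage-$h$ seeds are independent of $\mathcal G_h$, both histories and the selected index. Consider a first disagreement at stage $h$ that uses a logged seed from a neighbor within the stated distance. By (2) and (4), its probability is at most $2L\nu_h(t_h^\beta)$. Sum over $h$ and use $0\le F\le M$. ∎

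**Lemma A.2 (Concentration).** Suppose $q_h\bar w_{h,i}\le U$ almost surely for all $h,i$. Then every bounded $f$ satisfies
$$\mathbb E\exp(q_hf/U)\le(\Pi_he^f)^{1/U}.$$
In particular, $\mathbb E(\tilde v-v)^2\le U\sigma^2$.

*Proof.* We apply the generalized Hölder argument of Finner (1992) one stage at a time. The case $h=1$ is Jensen's inequality. Put $\lambda(x)=\log\mathbb E_\omega e^{g(x,\omega)}\ge\bar g(x)$. The measure $m_i=\bar w_{h,i}q_h/U$ has mass at most one. Since $\sum_i\bar w_{h,i}\le1$, (3) gives
$$q_{h+1}f/U\le q_h\lambda/U+\sum_im_i\big(g(\cdot,\omega_h^i)-\lambda\big).$$
By convexity,
$$\exp\{m_i(g-\lambda)\}\le1+m_i(e^{g-\lambda}-1),$$
and the right side has conditional mean one given $\mathcal G_h$. Independence of the seeds and the induction hypothesis give
$$\mathbb E e^{q_{h+1}f/U}\le\mathbb Ee^{q_h\lambda/U}\le(\Pi_he^\lambda)^{1/U}\le(\Pi_{h+1}e^f)^{1/U}.$$
The last step is Jensen's inequality over the next action. For the variance bound, take $f=s(F-v)$ and compare second-order terms as $s\to0$, using (4). ∎

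### A.3 Proofs of Theorem 5.2 and Corollary 5.3

Set $U=24\Gamma C/n$. Recursively define $\bar w_{h,i}=w_{h,i}$ if $\max_jq_hw_{h,j}\le U$, and $\bar w_{h,i}=0$ otherwise. Lemma A.2 then applies unconditionally. We show that the second case is unlikely.

Let $N_h(B)$ count the logged stage-$h$ pairs in $B$. For a fixed set $B$, the binomial moment generating function and Lemma A.2 give
$$\mathbb Ee^{-N_h(B)}\le e^{-n\mu_h(B)/2},\qquad \mathbb Ee^{q_h(B)/U}\le e^{2\nu_h(B)/U}.$$
Apply Markov's inequality and a union bound over the stages and the families from Lemma B.4. With probability at least $1-1/n$, all sets in these families satisfy
$$n\mu_h(B)\le2N_h(B)+2\Lambda,\qquad q_h(B)\le2\nu_h(B)+U\Lambda.$$
Work on this event. Since $k\ge2\Lambda+1$, the inner approximation in Lemma B.4 shows that every ball satisfies
$$n\mu_h(B)\le2N_h(B)+k.\tag{5}$$
Large balls show that $C\ge1/2$. The outer approximation, the definition of $C$ and (5) now give, for every ball,
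$$q_h(B)\le2\nu_h(B)+\frac2n+U\Lambda\le\frac{12C}{n}\max\{N_h(B),k\}+U\Lambda.$$
By Lemma B.1,
$$q_hw_{h,i}\le\Gamma\Big(\frac{12C}{n}+\frac{U\Lambda}{k}\Big)\le U.$$
Thus the twin takes no fresh seed. By (5), each ball $\bar B(z,\rho_h(z))$ contains at least $k$ logged pairs. Lemma A.1 with $t_h=\rho_h$, together with Lemma A.2, proves the theorem.

For the corollary, note that $C\le C_0$ and $\rho_h\le1$. For $t\le1$, partition $[0,1]^d$ into at most $(2/t)^d$ cubes of side at most $t$. If $\rho_h(z)>t$, the cube containing $z$ has $\mu_h$-mass below $3k/n$. Hence
$$\nu_h(\rho_h>t)\le\min\{1,\ 3C_0k(2/t)^d/n\}.$$
Integrating against $\beta t^{\beta-1}dt$ gives $\nu_h(\rho_h^\beta)\le c_{d,\beta}(C_0k/n)^{\beta/d}$. ∎

### A.4 Proof of Theorem 5.4: Two neighbors

Take $\bar w_{h,i}(z)=w_{h,i}(z)\mathbf 1\{\|z-z_h^i\|\le r\}$.

**Step 1: matching error.** Choose a maximal $r/2$-separated subset of $\operatorname{supp}\nu_h$. The open balls of radius $r/4$ around its points are disjoint, so there are at most $n$ of them. Each contains fewer than $k$ logged pairs with probability at most
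$$e^k\,\mathbb Ee^{-N_h(B)}\le(nH)^{-2}.$$
Outside an event of probability $1/n$, every point of every target support therefore has $k$ neighbors within distance $r$. By (4), the twin's queries lie in these supports almost surely. Lemma A.1 gives the second term of the theorem.

**Step 2: variance.** Put $U=6u/k$. We prove by induction that
$$\operatorname{Var}(q_hf)\le U\operatorname{Var}_{\Pi_h}(f)\quad\text{for all bounded }f.\tag{6}$$
The case $h=1$ is immediate. Let $\ell=6dr$ and $B_y=\bar B(y,\ell/2)$. If $\|z-z'\|\le2r$, then
$$\ell^{-d}\int\mathbf 1\{z,z'\in B_y\}\,dy=\prod_{j=1}^d\Big(1-\frac{|z_j-z_j'|}{\ell}\Big)\ge\frac23.$$
For every realization of the data, we also have
$$\sum_i\bar w_{h,i}(z)\bar w_{h,i}(z')\le k^{-1}\mathbf 1\{\|z-z'\|\le2r\}.$$
Consequently, for any fixed bounded function $\psi$ of the history,
$$\sum_i\big(q_h(\bar w_{h,i}\psi)\big)^2\le\frac{3}{2k\ell^d}\int\big(q_h(|\psi|\mathbf 1_{B_y})\big)^2dy.$$
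The test functions on the right do not depend on the data. By (4), (6) and Cauchy–Schwarz,
$$\mathbb E\big(q_h(|\psi|\mathbf 1_{B_y})\big)^2\le(u+U)\,\Pi_h(\psi^2\mathbf 1_{B_y}).$$
Integrating over $y$ and using $k\ge2$ gives
$$\mathbb E\sum_i\big(q_h(\bar w_{h,i}\psi)\big)^2\le\frac{3(u+U)}{2k}\,\Pi_h\psi^2\le U\,\Pi_h\psi^2.$$
Apply this with $\psi=\xi(\cdot,\omega)$ and integrate over $\omega$. Equation (3) and the law of total variance yield
$$\operatorname{Var}(q_{h+1}f)\le U\operatorname{Var}_{\Pi_h}(\bar g)+U\,\mathbb E_\omega\Pi_h\xi^2\le U\operatorname{Var}_{\Pi_{h+1}}(f).$$
This proves (6). Taking $f=F$ gives $\mathbb E|\tilde v-v|\le\sigma\sqrt U$. ∎

### A.5 Proof of Theorem 6.2: Minimax rate

Write $t_0=n^{-1/m}$, $A(t)=HLt^\beta$ and $D(t)=(nt^{m-p})^{-1/2}$.

**Upper bound.** For $t\in[t_0,1]$ and the stated $k$, set
$$r=4\Big(\frac{4(k+\log(nH))}{c_\mu n}\Big)^{1/m}.$$
Since $c_\mu\le1$ and $k\le3nt^m$, we have $t_0\le r/4\lesssim t\log^{1/m}(nH)$.

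If $r/4\le1$, then $k<n$, so $k\ge2nt^m$. Theorem 5.4 applies with $u\le c_\nu(3dr)^p$ and bounds the error by a constant times $H(A(t)+D(t))\log(nH)$. If $r/4>1$, then $A(t)\ge t^m\gtrsim1/\log(nH)$, and the same bound follows from $|\hat v-v|\le H$. Minimizing over $t$ proves the first claim.

If $p=m$, the minimum is attained at $t_0$. If $p\ge2\beta$, then $A(t_0)\ge D(t_0)$, so $t_0$ attains the minimum within a factor of two. The choice $t=t_0$ gives $k=2$.

**Lower bound.** A state consists of a point $x\in[0,1]^p$ and a mode. The point is redrawn uniformly at each stage. The modes are live, good and bad, coded $0,1,2$, and the initial mode is uniform. Good and bad modes persist, and the reward is the indicator of the good mode.

An action is $(y,e)\in[0,1]^{m-p}\times\{0,1\}$. The target plays $(0,0)$, and the behavior policy draws $y$ uniformly. A live mode becomes good with probability $1/(2H)+f(z)$ and bad with probability $1/(2H)-f(z)$, where $0\le f\le1/(4H)$.

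Each mode has probability at least $1/9$ at every stage. The bound on $\nu_h$ holds with $c_\nu=2^p$. Since $L\ge1$, Condition 5.1 holds whenever $f$ is $(L,\beta)$-Hölder in $(x,y)$. If $\bar f$ is the mean of $f$ over $x$ at the target action, then
$$v_f-v_0=\frac{\bar f}{3}\sum_{h=1}^H(1-1/H)^{h-1}(H-h)\ge\frac{H^2\bar f}{36}.\tag{7}$$
We compare $f=0$ with two alternatives. We use the two-point bound: if the data laws are within total variation $1/2$, every estimator has expected error at least $|v_f-v_0|/4$ under one of them.

*First alternative.* Let the behavior policy use $e=0$, so that Condition 6.1 holds. For $t\in(0,1]$, take
$$f=\delta(1-\|y\|/t)_+,\qquad \delta=\min\Big\{Lt^\beta,\frac1{4H},\frac{D(t)}{4H}\Big\},$$
with $\|y\|=0$ when $m=p$. This function is $(L,\beta)$-Hölder. A live transition has $\chi^2$-divergence $4Hf^2$ from its counterpart under $f=0$. The total Kullback–Leibler divergence is therefore at most $4nH^2\delta^2t^{m-p}\le1/4$. Pinsker's inequality and (7) give a lower bound of order
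$$H\min\{1,A(t),D(t)\}.$$

*Second alternative.* Divide the range of $x_1$ into an even number of stripes of width $\ell\in[t_0/5,t_0/3]$. Let the behavior policy use $e=0$ on even stripes and $e=1$ on odd stripes. Even stripes fill at least a third of any subinterval of length at least $t_0$. Thus Condition 6.1 holds with $c_\mu=1/27$. Take
$$f=\frac{\delta}{\ell}\operatorname{dist}(x_1,\text{even stripes})\,\mathbf 1\{e=0\},\qquad \delta=\min\Big\{L\ell^\beta,\frac1{4H}\Big\}.$$
This function is $(L,\beta)$-Hölder and has $\bar f\ge\delta/8$. It vanishes on the behavior support, so the two data laws coincide. Equation (7) gives a lower bound of order $H\min\{1,A(t_0)\}$.

If $A(t_0)\ge D(t_0)$, the second alternative proves (b). Otherwise $A(1)\ge D(1)$ gives a point $t\in(t_0,1]$ with $A(t)=D(t)$, and the first alternative proves (b). ∎

### A.6 Proof of Proposition 5.5: One neighbor

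A state consists of $x\in[0,1]$, redrawn uniformly at each stage, and a mode $j\in\{0,1,2\}$. The behavior policy is uniform on $a\in\{0,1\}$, and the target plays $0$. Encode the pair as $z=x+2a+6j$.

The mode is $0$ through stage $h_0=\lfloor H/2\rfloor$. It then becomes $1$ or $2$ by a fair coin and stays there. The reward is $\mathbf 1\{j=1\}$. Condition 5.1 holds with $L=\beta=1$. Condition 6.1 holds with $p=m=1$, $c_\mu=1/4$ and $c_\nu=2$. Theorem 5.4 with $r\asymp\log(nH)/n$ gives the claim for $k=2$, which is trivial when $n\lesssim\log(nH)$.

Now take $k=1$. Almost surely there are no ties. A query never selects a different mode, because the episode it last copied supplies a closer point. Hence
$$\hat v-v=\frac{H-h_0}{2}\sum_iW_{h_0}^i\epsilon_i,$$
where the $\epsilon_i$ are independent uniform signs, independent of the weights. Let $S_h$ be the number of positive weights $W_h^i$. Khintchine's inequality, Cauchy–Schwarz and Jensen's inequality give
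$$\mathbb E|\hat v-v|\ge cH(\mathbb ES_{h_0})^{-1/2}.$$

For $h<h_0$, each index passes all its weight to a single index at stage $h+1$. Divide $[0,1]$ into $n$ equal intervals. For an ordered pair $(i,i')$ of distinct indices with positive weight, consider the following event at stage $h+1$:

- Their points $x$ lie in the same interval.
- No other point lies in that interval or the adjacent ones.
- Their logged actions are $0$ and $1$, respectively.

This event has conditional probability at least $(1-3/n)^{n-2}/(4n)\ge c_0/n$, for an absolute $c_0\in(0,1)$. On it, both indices pass their weight to $i$. The pairs for which it occurs are disjoint. Thus $b_h=\mathbb ES_h-1$ satisfies
$$b_{h+1}\le b_h-c_0b_h^2/n,\qquad b_1\le n.$$
Taking reciprocals gives $b_h\le n/(c_0h)$, which proves the lower bound. ∎

### A.7 Proof of Proposition 3.1: Pooling

The initial state is uniform on $[0,1]$. In this interval, action $0$ gives reward zero and leaves the state unchanged. Action $1$ has two equally likely outcomes: reward one with the state unchanged, or reward zero with a move to a zero-reward absorbing state. Encode different actions, and the absorbing state, more than distance one apart.

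The behavior policy is uniform. The target plays $1$ and then $0$, so $v=1/2$. With probability tending to one, every query has $k$ neighbors with its own action and its own type of state. The second synthetic reward is then zero.

The first query selects among transitions that use action $1$ in $[0,1]$. Each episode supplies a cluster of zero, one or two such transitions at a common location. Its size and rewards are independent of that location. The sum of the centered rewards $r-1/2$ in a cluster has mean zero, and hence also mean zero given that the cluster is nonempty.

Inspect the nonempty clusters in order of distance until they contain at least $k$ transitions. By Wald's identity, their total centered reward has mean zero. With some probability $p_k>0$, they contain $k+1$ transitions, and tie-breaking drops one member of a final cluster of size two.

In a cluster of size two, the first reward is one and the second is a fair bit. The dropped centered reward therefore has mean $1/4$. It follows that
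$$\mathbb E\hat v_{\mathrm{pooled}}\to\frac12-\frac{p_k}{4k}\ne v.$$
Since the estimator is bounded, it is inconsistent. ∎

## B Supporting Results

The first two lemmas adapt the cone argument of Stone (1977). We omit the stage index.

**Lemma B.1.** Fix points $z^1,\dots,z^n$ with counting measure $N$. For every finite measure $q$ and every $i$,
$$qw_i\le\Gamma\sup_{B\text{ ball}}\frac{q(B)}{\max\{N(B),k\}}.$$

*Proof.* Let $S$ be the supremum and put $y=z^i$. Symmetric tie-breaking gives $w_i(y)\le1/\max\{N(\{y\}),k\}$, so the point $y$ contributes at most $S$.

Partition the unit sphere into at most $3^d$ sets of diameter below one. This partitions $\mathbb R^d\setminus\{y\}$ into cones with apex $y$. If $z=y+te$ and $z'=y+t'e'$ lie in one cone, with unit vectors $e,e'$ and $0<t'\le t$, then
$$\|z-z'\|\le t-t'+t'\|e-e'\|<t.$$
If $w_i(z)>0$, the ball $B(z,t)$ contains fewer than $k$ data points, so it has $q$-mass at most $kS$. Therefore the part of the cone within distance $t$ of $y$ has mass at most $kS$. Taking an increasing union, the same bound holds for the part of the cone where $w_i>0$. Since $w_i\le1/k$, each cone contributes at most $S$. ∎

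**Lemma B.2.** If the points are i.i.d. from $\mu$, then:

(a) $\mathbb E\sum_i(\mu w_i)f(z^i)\le2\Gamma\,\mu f$ for every $f\ge0$.

(b) $\mathbb E(\mu w_1)^2\le9\Gamma^2/n^2$.

*Proof.* Add $j\in\{1,2\}$ independent points from $\mu$, and let $w_i^+$ be the weights for $k+j$ neighbors. A rank increases by at most $j$, so $w_i\le(1+j)w_i^+$. Lemma B.1, applied to the counting measure of the enlarged sample, gives $\sum_lw_i^+(z^l)\le\Gamma$.

Use the added points as the integration variables, and average over their positions by exchangeability. For $j=1$, the left side of (a) is at most
$$\frac2{n+1}\,\mathbb E\sum_if(z^i)\sum_lw_i^+(z^l)\le2\Gamma\,\mu f.$$
For $j=2$,
$$n\,\mathbb E(\mu w_1)^2\le\frac{9}{(n+2)(n+1)}\,\mathbb E\sum_i\Big(\sum_lw_i^+(z^l)\Big)^2\le\frac{9\Gamma^2}{n+1}.\qquad∎$$

**Lemma B.3** (Kleinberg and Tardos, 2002; Angel and Spinka, 2019)**.** Under Condition 5.1, there are a random seed $\omega$ and a measurable map $\Phi$ such that $\Phi(z,\omega)\sim P(\cdot\mid z)$ and (2) holds.

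*Proof.* A mixture $\lambda$ of the kernels at a countable dense set of pairs dominates every kernel, by continuity in total variation. Choose jointly measurable densities $p(o\mid z)$. Let $\omega$ be a Poisson process of triples $(o,s,t)$ with intensity $\lambda(do)\,ds\,dt$ on $s,t>0$.

Define $\Phi(z,\omega)$ as the first coordinate of the point with smallest $t$ among those satisfying $s\le p(o\mid z)$. It has the required law. The outputs for $z,z'$ agree if the earliest point under the larger density also lies under the smaller one. This has probability $(1-\mathrm{TV})/(1+\mathrm{TV})\ge1-2\,\mathrm{TV}$. ∎

**Lemma B.4.** For probability measures $\mu,\nu$ on $\mathbb R^d$, there is a family of at most $(8dn)^{2d}$ sets such that every ball $B$ has members $B_-\subseteq B\subseteq B_+$ with $(\mu+\nu)(B_+\setminus B_-)\le1/n$.

*Proof.* Using marginal quantiles, partition each coordinate axis into at most $8dn$ intervals. Each is either a single point or has marginal $(\mu+\nu)$-mass at most $1/(2dn)$. Take all products of possibly empty unions of consecutive intervals. A ball is a product of intervals, and in each coordinate it partially covers at most two cells. Rounding inward and outward gives $B_-$ and $B_+$. ∎
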